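# A Short Proof of the Regret Bound for Monotonic Gaussian Process Pricing Bandits

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the Bayesian regret bound of Weaver, Kumar and Jain (2025) for GP-TS-M, a Thompson sampling algorithm that sets prices using downward-sloping draws from a Gaussian process. The proof conditions on monotonicity once, for the whole experiment. It then applies Jensen's inequality once, to all rounds and prices together. It uses no confidence bounds or tail estimates, keeps the dependence on the prices played, and dispenses with the original assumption on the posterior probability of monotonicity. The constant in the original statement is too small at some noise levels. Under the original hypotheses, we recover the statement as printed at every noise level at which it is true, and obtain the best possible constant at the others. The same argument bounds a remainder term that had been controlled only by simulation.

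*Key words:* Thompson Sampling, Bayesian Regret, Gaussian Processes, Pricing

## 1. Introduction

We present a short proof of the main theoretical result, Theorem EC.1, of Weaver, Kumar and Jain (2025), henceforth WKJ. We follow the statement and numbering in their manuscript.

Suppose a firm tests prices from a finite list and knows that demand slopes downward. GP-TS-M draws a demand curve from a Gaussian process (GP) posterior restricted to nonpositive slopes, and posts the best price for that curve. WKJ bound the profit lost in this way by a quantity that shrinks when the prices played are low.

The obstacle in the analysis is that the restricted posterior is not Gaussian. WKJ compare it with the unrestricted posterior in each round. Each comparison divides by the posterior probability of monotonicity, which they assume stays bounded away from zero. They then split regret around an upper confidence bound, estimate Gaussian tails, and sum the errors over time.

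Two observations replace these steps. First, the entire constrained experiment is an unconstrained experiment conditioned on one event, so only the *prior* probability of that event matters. Second, regret minus the remainder term is exactly a weighted sum of standardized prediction errors. Jensen's inequality bounds such a sum by its total weight, up to a logarithm.

These observations yield Theorem 1, whose proof relies only on Gaussian conditioning and the inequalities of Jensen and Cauchy–Schwarz. Corollary 1 deduces the original statement and settles its constant. Section 6.2, which neither result needs, bounds the remainder and then removes it.

## 2. Literature Review

Three lines of work supply our ingredients.

**Gaussian Process Bandits.** Srinivas et al. (2010, Lemmas 5.3 and 5.4) bound the sum of posterior variances by the information gain; we reprove this as (1). Russo and Van Roy (2014) base their analysis on the fact that a Thompson action and the optimal action have the same conditional law. Their Proposition 5 combines this fact with confidence bounds and is the template for WKJ's proof. Takeno et al. (2024) remove a factor $\sqrt{\log T}$ from that proposition, using a confidence lemma and a second-moment estimate. These GP bounds concern unconstrained priors and contain no price factor.

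**Exponential Moments.** Bounding the mean of a selected variable through its moment generating function is classical; see Russo and Zou (2020). The closest precedent for Lemma 1 is O'Donoghue and Lattimore (2021). They analyze Thompson sampling by applying inequalities such as $\mathbb E[Z\mid B]\le\sqrt{2\log(1/\mathbb P(B))}$ to each arm in each round. Lemma 1 is a weighted form of that inequality. Our contribution is to apply it once across the whole experiment, so that it handles the constraint and preserves the price factor in the same step.

**Constrained Priors.** Russo and Van Roy (2014, Section 3.1) compare two priors through a bounded density ratio, which multiplies the regret. We apply the same comparison to exponential moments, so the ratio enters only inside a logarithm. Theorem 2 uses the known principle that conditioning a Gaussian on a convex set preserves its concentration (Prékopa 1973, Brascamp and Lieb 1976). Zhu et al. (2026) treat strongly log-concave priors in linear bandits.

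## 3. Pricing Problem and Simple Example

### 3.1. Pricing Problem

Let $P\subset[0,1]$ be a set of $A\ge2$ prices. Let $f$ be a centered GP with $C^1$ paths and kernel $k$. We use the normalization $k(p,p)\le1$ on $P$, which is implicit in WKJ's proof. The monotonicity event is
$$M=\{f'(p)\le0\text{ for all }p\in P\},$$
and $c>0$ denotes its probability under the GP. True demand is drawn from the GP conditioned on $M$. The optimal price is $p^*=\arg\max_{p\in P}pf(p)$, with ties always broken toward the lowest price.

In round $t$, the firm knows the history $H_t=(p_s,y_s)_{s<t}$. Using fresh randomness, GP-TS-M draws $f_t$ from the GP posterior given $H_t$, conditioned on $M$. It posts $p_t=\arg\max_{p\in P}pf_t(p)$ and observes $y_t=f(p_t)+\varepsilon_t$. The noises $\varepsilon_t$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.

This is the model of WKJ's theorem: a fixed kernel, Gaussian noise, and exact posterior sampling in every round. We make no claim about the approximations used in their simulations.

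### 3.2. Simple Example

Take $P=\{\delta,1\}$ with $0<\delta<1$, and $f(p)=\xi(1-p)$ with $\xi\sim N(0,1)$. Then $M=\{\xi\ge0\}$, and the algorithm always posts $\delta$. The unrestricted posterior probability of $M$ tends to zero as $y_1\to-\infty$. A round-by-round comparison of posteriors therefore has no uniform constant. A comparison of whole experiments costs only $1/c=2$, whatever the horizon.

## 4. Model Preliminaries

### 4.1. Posterior Variances

Let $\mu_t$ and $\sigma_t^2$ be the mean and variance of the *unrestricted* GP posterior given $H_t$, so that $\sigma_t\le1$ on $P$. For $x\in P^T$, let $K_x=(k(x_s,x_t))_{s,t\le T}$. Define
$$\gamma_T=\max_{x\in P^T}\tfrac12\log\det(I+\sigma^{-2}K_x),\qquad L=\log(1+\sigma^{-2}),\qquad \Gamma_T=\frac{2\gamma_T}{L}.$$
Along every price sequence $x=(p_1,\dots,p_T)$,
$$\sum_{t=1}^T\sigma_t^2(p_t)\le\frac1L\sum_{t=1}^T\log\bigl(1+\sigma^{-2}\sigma_t^2(p_t)\bigr)=\frac1L\log\det(I+\sigma^{-2}K_x)\le\Gamma_T. \tag{1}$$
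The first step is concavity of $u\mapsto\log(1+\sigma^{-2}u)$ on $[0,1]$. The second writes $\det(K_x+\sigma^2I)$ as the product of the successive conditional variances $\sigma^2+\sigma_t^2(p_t)$.

### 4.2. Performance Metrics and the Original Bound

Bayesian regret and the price factor are
$$BR_T=\sum_{t=1}^T\mathbb E[p^*f(p^*)-p_tf(p_t)],\qquad S_T=\mathbb E\Bigl[\Bigl(\sum_{t=1}^Tp_t^2\Bigr)^{1/2}\Bigr]\le\sqrt T.$$
The remainder comes in two forms:
$$\mathcal E_T=\sum_{t=1}^T\mathbb E\bigl[p_t(\mu_t(p_t)-f(p_t))\bigr],\qquad \bar{\mathcal E}_T=\sum_{t=1}^T\mathbb E[\mu_t(p_t)-f(p_t)].$$
WKJ's decomposition produces $\mathcal E_T$. They then drop the factor $p_t$ and state their result with $\bar{\mathcal E}_T$, written equivalently in terms of $p^*$. We treat both forms.

**Assumption 1 (WKJ).** There is a constant $c_0>0$ such that, almost surely and in every round, the unrestricted posterior gives $M$ probability at least $c_0$.

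Under this assumption, and with $\ell_T=\log(T^2A/\sqrt{2\pi})$, their theorem asserts that
$$BR_T\le S_T\sqrt{\kappa\gamma_T\ell_T}+\bar{\mathcal E}_T+1\le\sqrt{T\kappa\gamma_T\ell_T}+\bar{\mathcal E}_T+1 \tag{2}$$
for $\kappa=L$. We have read their $\sum_{t=1}^\infty p_t^2$ as a sum up to $T$, their $\sigma_0$ as $\sigma$, and their $p^*$ as the maximizer of profit. They print $c_0\ge0$, but their proof divides by $c_0$.

## 5. Regret Bound

### 5.1. First Step: Conditioning Once

Let $\mathbb Q$ be the law of the experiment in which $f$ is drawn from the unconstrained GP while the firm still runs GP-TS-M. The noise and the algorithm's random seeds are independent of $f$. The law of the true experiment is therefore $\mathbb P=\mathbb Q(\,\cdot\mid M)$.

Prices depend on $f$ only through the history, so the pricing rule cancels in Bayes' formula. Under $\mathbb Q$, the law of $f$ given $H_t$ is thus the ordinary GP posterior, and
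$$Z_t(p)=\frac{f(p)-\mu_t(p)}{\sigma_t(p)}$$
is standard normal. (If $\sigma_t(p)=0$, set $Z_t(p)=0$.) Since $\mathbb P\le\mathbb Q/c$,
$$\mathbb E\,e^{\lambda Z_t(p)}\le c^{-1}e^{\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{3}$$
Under $\mathbb P$, the law of $f$ given $H_t$ is the GP posterior conditioned on $M$, which is also the law of $f_t$. Hence
$$(H_t,p_t)\text{ and }(H_t,p^*)\text{ have the same law under }\mathbb P. \tag{4}$$

### 5.2. Second Step: Averaging Once

**Lemma 1.** *Suppose $\sum_{i=1}^n\mathbb E\,e^{\lambda Z_i}\le Ne^{\lambda^2/2}$ for all real $\lambda$. Let $a_1,\dots,a_n\in[0,1]$ be random weights, which may depend on the $Z_i$ in any way. Put $W=\mathbb E\sum_ia_i$ and $R=\mathbb E\sum_ia_iZ_i$. If $W>0$, then*
$$R^2\le2W^2\log(N/W)\le(2\log N-1)W^2+1. \tag{5}$$
*In particular, $R\le W\sqrt{2\log N-1}+1$ whenever $N\ge2$.*

*Proof.* If $W=0$, then $R=0$. Otherwise $W^{-1}\mathbb E\sum_ia_i(\cdot)$ is an average, and Jensen's inequality gives
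$$e^{\lambda R/W}\le\frac1W\,\mathbb E\sum_ia_ie^{\lambda Z_i}\le\frac NW\,e^{\lambda^2/2}.$$
Taking $\lambda=R/W$ proves the first inequality. The second follows from $\log W^{-2}\le W^{-2}-1$. ∎

### 5.3. Main Result

**Theorem 1.** *Let $T\ge1$ and $\beta_T=2\log(TA/c)-1$. Without Assumption 1, GP-TS-M satisfies*
$$BR_T\le S_T\sqrt{\Gamma_T\beta_T}+\mathcal E_T+1\qquad\text{and}\qquad BR_T\le\sqrt{T\,\Gamma_T\beta_T}+\bar{\mathcal E}_T+1.$$

**Reading the Bound.** The constraint enters the leading term through $\log(1/c)$. WKJ's confidence parameter contains the corresponding term $\log(1/c_0)$, which is at least as large, although (2) omits it. Without Assumption 1, this term cannot be deleted from Theorem 1, and the first inequality requires the price-weighted remainder (Appendix EC.2).

*Proof.* By (4), $\mathbb E[p_t\mu_t(p_t)]=\mathbb E[p^*\mu_t(p^*)]$. With the weights $a_t(p)=p\,\sigma_t(p)\mathbf 1\{p^*=p\}\in[0,1]$, this gives
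$$BR_T-\mathcal E_T=\sum_{t=1}^T\mathbb E\bigl[p^*(f(p^*)-\mu_t(p^*))\bigr]=\mathbb E\sum_{t=1}^T\sum_{p\in P}a_t(p)Z_t(p). \tag{6}$$
By (3), Lemma 1 applies with $N=TA/c$ and bounds (6) by $W\sqrt{\beta_T}+1$. By (4), Cauchy–Schwarz and (1),
$$W=\sum_{t=1}^T\mathbb E[p^*\sigma_t(p^*)]=\mathbb E\sum_{t=1}^Tp_t\sigma_t(p_t)\le S_T\sqrt{\Gamma_T}. \tag{7}$$
This proves the first inequality.

For the second, add $(1-p)\sigma_t(p)\mathbf 1\{p_t=p\}$ to $a_t(p)$. The weights stay in $[0,1]$, the weighted sum becomes $BR_T-\bar{\mathcal E}_T$, and $W$ becomes $\mathbb E\sum_t\sigma_t(p_t)\le\sqrt{T\,\Gamma_T}$. ∎

## 6. Analysis and Results

### 6.1. Recovering the Original Statement

**Corollary 1.** *Under Assumption 1, the bound (2) holds with $\kappa=4/L$ whenever its right side is defined, that is, whenever $\ell_T\ge0$. No smaller $\kappa$ works for all kernels and price sets.*

The printed value $\kappa=L$ is therefore valid exactly when $L\ge2$, or $\sigma^2\le1/(e^2-1)$. At WKJ's noise level $\sigma^2=1/4$, the leading term must be multiplied by $2/\log5\approx1.24$.

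*Proof.* We first show that Assumption 1 removes $c$ and both remainders. Let $P_0=\{p:\mathbb P(p^*=p)>0\}$. Every restricted posterior is absolutely continuous with respect to the restricted prior, so the algorithm posts only prices in $P_0$.

Fix $p\in P_0$ and $u\in P$, and let $\rho=\operatorname{Cov}_{\mathbb Q}(f(p),f'(u))$. The event $p_1=p$ has positive probability, and on it $y_1$ has an everywhere positive density. If $\rho\ne0$, then $\mathbb Q(f'(u)\le0\mid p_1=p,y_1)\to0$ as $\rho y_1\to\infty$, contradicting Assumption 1. So all these covariances vanish, and $f|_{P_0}$ is independent of $M$ under $\mathbb Q$.

It follows that $(f|_{P_0},H_t,p_t)$ has the same law under $\mathbb P$ and $\mathbb Q$. Thus $\mathcal E_T=\bar{\mathcal E}_T=0$, and (3) holds on $P_0$ with $1$ in place of $c$. The weights in (6) vanish outside $P_0$, so Lemma 1 applies with $R=BR_T$ and $N=TA$.

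Put $b=\sqrt{2\ell_T}$. By (7), it suffices to show $R\le bW+1$, and we may assume $W>0$. For $T\ge2$, this follows from $2\log(TA)-1\le b^2$. For $T=1$, we have $W\le1$ and $A\ge3$, so $b\ge1/2$. The first inequality in (5) then gives
$$R^2\le b^2W^2+2W^2\log(e/W)\le b^2W^2+2W\le(bW+1)^2.$$
Optimality of $4/L$ is shown in Appendix EC.2. ∎

The proof also shows how restrictive Assumption 1 is. For the radial basis function kernel that WKJ use, $\rho\neq0$ whenever $u\ne p$, so the assumption fails. Theorem 1 covers this kernel.

### 6.2. Bounding and Removing the Remainder

WKJ support the estimate $\bar{\mathcal E}_T=O(\sqrt T)$ by simulation. A second use of Lemma 1 proves it.

**Proposition 1.** *Both $|\mathcal E_T|$ and $|\bar{\mathcal E}_T|$ are at most $\sqrt{2(1+\sigma^2)\,T\log(1/c)}$.*

Theorem 1 and Proposition 1 use nothing about $M$ except its probability. If we also use its convexity and one classical theorem, both $c$ and the remainder disappear.

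**Theorem 2.** *Without Assumption 1, for every $T\ge1$,*
$$BR_T\le S_T\sqrt{\Gamma_T\,(2\log(TA)-1)}+1.$$

Appendix EC.1 proves both results.

## 7. Conclusion and Future Research

The regret bound for GP-TS-M follows from the identity (6), one use of Jensen's inequality, and the variance sum (1). The proof of Theorem 1 applies unchanged to any shape restriction of positive prior probability.

Two questions lie beyond this argument. One is to treat binary purchases and refitted hyperparameters. The other is to prove that monotonicity lowers regret relative to unconstrained Thompson sampling, as WKJ's simulations suggest.

## References

Brascamp HJ, Lieb EH (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22(4):366–389.

O'Donoghue B, Lattimore T (2021) Variational Bayesian optimistic sampling. *Advances in Neural Information Processing Systems* 34. arXiv:2110.15688.

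Prékopa A (1973) On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* 34:335–343.

Russo D, Van Roy B (2014) Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4):1221–1243.

Russo D, Zou J (2020) How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory* 66(1):302–323.

Srinivas N, Krause A, Kakade SM, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *International Conference on Machine Learning*. arXiv:0912.3995.

Takeno S, Inatsu Y, Karasuyama M, Takeuchi I (2024) Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. *International Conference on Machine Learning*. arXiv:2311.03760.

Weaver IN, Kumar V, Jain L (2025) Nonparametric pricing bandits leveraging informational externalities to learn the demand curve. *Marketing Science* 44(6):1299–1320.

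Zhu Y, Duchi JC, Van Roy B (2026) Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

# Electronic Companion

## EC.1. Proofs for Section 6.2

*Proof of Proposition 1.* Let $X=\sum_{t\le T}w_t(\mu_t(p_t)-y_t)$, where either $w_t=p_t$ for all $t$ or $w_t=1$ for all $t$. Then $\mathbb EX$ equals $\mathcal E_T$ or $\bar{\mathcal E}_T$, respectively.

Under $\mathbb Q$, given $(H_t,p_t)$, the $t$-th summand is a centered Gaussian with variance at most $1+\sigma^2$. Put $Z=X/\sqrt{T(1+\sigma^2)}$. Successive conditioning and $\mathbb P\le\mathbb Q/c$ give $\mathbb Ee^{\lambda Z}\le c^{-1}e^{\lambda^2/2}$. Lemma 1 with $n=1$, $a_1=1$ and $N=1/c$ yields $(\mathbb EZ)^2\le2\log(1/c)$. ∎

*Proof of Theorem 2.* We use the following theorem of Prékopa (1973): if $F:\mathbb R^m\times\mathbb R^n\to[0,\infty)$ is log-concave, then so is $\lambda\mapsto\int F(\lambda,x)\,dx$.

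Fix $H_t$ and a price $p$ with $\sigma_t(p)>0$. Under $\mathbb Q(\,\cdot\mid H_t)$, write the Gaussian vector $(f(p),f'|_P)$ as an affine image of a standard Gaussian vector $\xi$ with density $\varphi$. Then $Z_t(p)=\langle v,\xi\rangle$ for a unit vector $v$, and $M=\{\xi\in C\}$ for a convex set $C$ of positive measure. Completing the square gives
$$\log\mathbb E[e^{\lambda Z_t(p)}\mid H_t]-\frac{\lambda^2}{2}=\log\frac{\int\mathbf 1_C(x)\varphi(x-\lambda v)\,dx}{\int\mathbf 1_C(x)\varphi(x)\,dx}.$$
The upper integrand is log-concave in $(\lambda,x)$, so this function of $\lambda$ is concave. It lies below its tangent at zero, which is $\lambda\,\mathbb E[Z_t(p)\mid H_t]$.

Let $m_t(p)=\mathbb E[f(p)\mid H_t]$. We have shown that $(f(p)-m_t(p))/\sigma_t(p)$ satisfies (3) with $1$ in place of $c$. Now repeat (6) and (7) with $m_t$ in place of $\mu_t$ and with $N=TA$. The new remainder $\sum_t\mathbb E[p_t(m_t(p_t)-f(p_t))]$ is zero, because $p_t$ and $f$ are independent given $H_t$. ∎

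## EC.2. Why the Changes to the Statement Are Needed

Write $P=\{x_1,\dots,x_A\}$, and let $\eta,\xi_1,\dots,\xi_A$ be independent standard normal variables. In the first two examples, $f$ is the Hermite interpolating polynomial with the stated values and slopes on $P$. It is linear in these data, so it is a centered GP with smooth paths.

**The Constant $4/L$.** Fix $T$ and $\sigma$. Take $P\subset[1-1/A,1]$, $f(x_i)=\xi_i$ and $f'(x_i)=\eta$. The observations are independent of $M=\{\eta\le0\}$, so Assumption 1 holds with $c_0=1/2$ and both remainders vanish.

By the standard asymptotics of Gaussian maxima, as $A\to\infty$,
$$\mathbb E[p^*f(p^*)]\ge\mathbb E\max_i\xi_i-1=(1+o(1))\sqrt{2\log A}.$$
Demand at a newly tried price is standard normal given the past. Bounding $|f(p_t)|$ by the sum of $|f|$ over the prices tried so far gives $\mathbb E|f(p_t)|\le t$. Hence $BR_T\ge(1+o(1))\,T\sqrt{2\log A}$.

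The determinant identity in (1) gives $\gamma_T\le TL/2$. Both bounds in (2) are therefore at most $(1+o(1))\,T\sqrt{(\kappa L/2)\log A}$, and either one forces $\kappa\ge4/L$.

**The Term $\log(1/c)$.** Take $T=1$, $f'(x_i)=-\xi_i$ and $f(x_i)=A^{-1/2}\sum_j\xi_j$. On $M$, demand is almost surely a positive constant on $P$. The algorithm posts the highest price, which we take to be $1$, and $BR_1=0$.

Here $\Gamma_1=1$ and $\mathcal E_1=\bar{\mathcal E}_1=-\sqrt{2A/\pi}$. If $c$ were deleted from $\beta_1$, both right sides in Theorem 1 would be negative for large $A$.

**The Price Weight in the Remainder.** Take the example of Section 3.2 with $T\ge2$ and $\delta=1/T$, and put $r=1-\delta$. Then $BR_T=0$, $S_T=T^{-1/2}$, $c=1/2$ and $\gamma_T\le\frac12\log(1+T/\sigma^2)$. Thus $S_T\sqrt{\Gamma_T\beta_T}\to0$ as $T\to\infty$.

On the other hand, $\mu_t(\delta)=r^2\sum_{s<t}y_s/(\sigma^2+(t-1)r^2)$ and $\mathbb Ey_s=\mathbb Ef(\delta)=r\sqrt{2/\pi}$. Therefore
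$$\bar{\mathcal E}_T=-r\sqrt{\frac2\pi}\,\sum_{t=1}^T\frac{\sigma^2}{\sigma^2+(t-1)r^2}\longrightarrow-\infty,$$
and the first inequality of Theorem 1 would fail with $\bar{\mathcal E}_T$ in place of $\mathcal E_T$.
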